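# The Complexity of Meta-Consistency for Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two undirected Gaussian graphical models are meta-consistent if they induce the same family of distributions on their common variables. We study how hard this is to decide from the two graphs, both exactly and up to closure of the families. When each graph has at most one vertex not shared with the other, both questions have explicit graphical answers. With two unshared vertices, deciding meta-consistency up to closure is complete for ∀∃ℝ, the class of the universal-existential theory of the reals. With three, the same holds for exact meta-consistency; the exact question with two is left open. Both hardness results hold when one graph is complete and neither marginal family satisfies an equality constraint. We also show that it is ∀∃ℝ-complete to decide whether two is the only typical rank of a real matrix completion pattern.

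## 1. Introduction

Suppose that two studies have each produced a Gaussian graphical model, and that some variables were measured in both. Before merging the models, one would like to know whether they say the same thing about the shared variables. If they do, the models are called meta-consistent, and there is a canonical joint model having both as marginals. If they do not, every joint model alters at least one of them. The question depends only on the two graphs, so it is natural to look for a graphical answer.

Meta-consistency was introduced by Dawid and Lauritzen [**6**]. Massa and Lauritzen [**10**] made it the starting point of structural meta-analysis. Using the results of Frydenberg [**8**], they settled the case where both graphs are collapsible onto the shared variables. For the general case they pointed out that all induced constraints have to be compared, and that they knew of no method for obtaining the inequalities among them. Their combinations have since been studied algebraically [**11**] and for discrete models [**9**].

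Neighbouring questions are better understood. Van Ommen [**16**] gives an efficient randomized test for whether two bow-free acyclic path diagrams impose the same equality constraints. Marginalization leads to matrices that are sparse plus low rank [**5**], and several low-rank problems are ∃ℝ-complete when a numerical matrix is part of the input [**14**, **17**]. Bernstein, Blekherman and Sinn [**3**] study real completion ranks when only the pattern of known entries is given. They ask which patterns of generic completion rank two also have typical rank three. Complete problems for ∀∃ℝ appear in [**4**, **7**, **13**].

Here the input is just two graphs, and we classify the problem by the number of *private* variables, those belonging to one study only.

- If each study has at most one private variable, there is a simple graphical criterion for meta-consistency, and another for meta-consistency up to closure (Theorem 3.1).
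- With two private variables, meta-consistency up to closure is ∀∃ℝ-complete (Theorem 4.1).
- With three private variables, exact meta-consistency is ∀∃ℝ-complete (Theorem 5.1).

Up to closure, this is a complete dichotomy. For exact meta-consistency, the case of two private variables remains open. The hard instances have no equality constraints, so the difficulty lies entirely in the inequalities.

The main obstacle in the proofs is that a graph contains no numbers. A reduction cannot prescribe any entry of a matrix, and in the affirmative case it must work whatever the entries are. We therefore build graphs for which the intended entries are the least favourable ones.

Section 2 presents three examples. Section 3 treats one private variable and relates the general problem to matrix completion. Sections 4 and 5 deal with two and three private variables. Section 6 draws consequences for the combination of models, and Section 7 concludes.

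## 2. Motivating examples

For an undirected graph $G$, let $S^+(G)$ be the set of positive definite matrices whose off-diagonal entries vanish at the non-edges of $G$. The Gaussian graphical model with graph $G$ consists of the distributions $N(0,K^{-1})$ with $K\in S^+(G)$. If the vertex set is split into $T$ and $H$, the marginal on $T$ has concentration matrix

$$\Omega=K_{TT}-K_{TH}K_{HH}^{-1}K_{HT}. \tag{2.1}$$

In each example, the first study has private variables $H$ adjacent to every other vertex. The second study has the complete graph on $T$.

**Example 2.1.** Let $|H|=1$, and let $T=\{1,2,3\}$ span no edge. Then $\omega_{ij}=-u_iu_j$ for some vector $u$, so $\omega_{12}\omega_{13}\omega_{23}\le0$. The first model excludes an open set of distributions on $T$, although it imposes no equation on them. □

**Example 2.2.** Let $|H|=1$ and $T=\{1,2,3,4\}$, with non-edges $12$, $23$ and $34$. All non-zero values of $\omega_{12},\omega_{23},\omega_{34}$ can occur. However, $\omega_{23}=0$ forces $\omega_{12}\omega_{34}=0$. The two families on $T$ are different but have the same closure. □

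**Example 2.3.** Let $|H|=2$. If the non-edges form the graph of a cube, an open set of distributions is excluded. Now take two cubes with one edge in common, delete that edge, and let the remaining 22 edges be the non-edges. Then the marginal family is dense. Both claims are proved in Section 4.2. □

## 3. Consistency and matrix completion

Let $\mathcal F$ and $\mathcal G$ be the Gaussian graphical models with graphs $G_A$ on $A$ and $G_B$ on $B$, and put $T=A\cap B$. We identify the marginal families $\mathcal F^{\downarrow T}$ and $\mathcal G^{\downarrow T}$ with sets of concentration matrices. Closures and interiors are taken in the positive definite cone.

**Definition 3.1.** The models are *meta-consistent* if $\mathcal F^{\downarrow T}=\mathcal G^{\downarrow T}$. They are *meta-consistent up to closure* if these two sets have the same closure.

Families with the same closure give the same supremum of the likelihood for every data set. The corresponding notion for path diagrams is used in [**1**].

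### 3.1. One private variable

Let $G$ have at most one vertex $h$ outside $T$. Let $D(G)$ be the graph whose edges are the non-adjacent pairs of neighbours of $h$; it is empty if there is no such vertex. The marginal graph of $G$ on $T$ is the induced subgraph together with the edges of $D(G)$.

**Definition 3.2.** An edge of $D(G)$ is *essential* if its connected component is not a star. It is *strongly essential* if it lies on a cycle, or if its removal splits its component into two non-bipartite graphs.

Odd cycles play a related role in the identification of single-factor models [**15**].

**Theorem 3.1.** *Suppose that $|A\setminus B|\le1$ and $|B\setminus A|\le1$. The models are meta-consistent if and only if $G_A$ and $G_B$ have the same marginal graph on $T$ and the same essential edges. They are meta-consistent up to closure if and only if they have the same marginal graph and the same strongly essential edges. Both conditions can be checked in polynomial time.*

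*Proof.* By (2.1), the marginal family of $G$ consists of the positive definite $\Omega$ that vanish at the non-edges of the marginal graph and satisfy $\omega_{ij}=-u_iu_j$ on $D(G)$ for some $u$. The diagonal can be made arbitrarily large, so it suffices to compare off-diagonal parts.

Every edge of the marginal graph can carry a non-zero entry. Hence the marginal graphs must agree in both statements. Let $M$ be their edge set, and for $D\subseteq M$ put

$$R(D)=\{c\in\mathbb R^M:\ \text{there is } u \text{ with } c_{ij}=u_iu_j \text{ for all } ij\in D\}.$$

Say that a subset of $\mathbb R^M$ *ignores* $e$ if it is invariant under changes of the coordinate $e$. Removing $e$ from $D$ amounts to freeing that coordinate. Thus $R(D)=R(D')$, where $D'$ is the set of edges that $R(D)$ does not ignore. In particular, $R(D)$ and $D'$ determine each other. The same reasoning applies to closures. It remains to find the ignored edges $e=ij$ of $D$.

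On a star component the entries are arbitrary, as we may put $u=1$ at the centre. Suppose the component of $e$ is not a star. If both $i$ and $j$ have other neighbours, the all-ones vector leaves $R(D)$ when $c_e$ is changed to zero. Otherwise we may assume that $j$ is a leaf and that there is a path $i,k,l$ avoiding $j$. Take $u_i=0$ and all other coordinates of $u$ equal to one. Then $c_{kl}=1$ and $c_{ik}=0$ force $c_e=0$. So $R(D)$ ignores exactly the edges that are not essential.

For the closure, suppose first that $e$ is strongly essential.

- If $e$ is on an even cycle, the two products of alternate entries around the cycle agree.
- If $e$ is on an odd cycle, the product of all entries around it is non-negative.
- If $e$ separates two non-bipartite graphs, odd closed walks express $u_i^2$ and $u_j^2$ as ratios of monomials in the other entries. This gives an identity $c_e^2m=m'$ with monomials $m,m'$ not involving $c_e$.

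Each relation holds on the closure of $R(D)$, and each is violated by changing the coordinate $e$ of the all-ones vector suitably.

If $e$ is not strongly essential, it is a bridge with a bipartite side. Multiply $u$ by $t$ on one colour class of that side and by $1/t$ on the other. This changes only $c_e$. When $u$ has no zero coordinate, $c_e$ takes every non-zero value, so the closure ignores $e$. □

### 3.2. Patterns

A *pattern* is a bipartite graph $\Gamma$ whose two sides are called rows and columns. An element $\omega\in\mathbb R^\Gamma$ assigns an *entry* to each edge, and is thus a partial matrix. Let $C_r(\Gamma)$ be the set of partial matrices having a real completion of rank at most $r$. Equivalently, $\omega\in C_r(\Gamma)$ if the vertices can be given vectors in $\mathbb R^r$ whose inner products along the edges are the entries. We call such vectors a *realization*.

**Proposition 3.1.** *Let $B$ be the vertex set of $\Gamma$ and let $A=B\cup H$ with $|H|=r$. Let the non-edges of $G_A$ be the edges of $\Gamma$, and let $G_B$ be complete. The models are meta-consistent if and only if $C_r(\Gamma)=\mathbb R^\Gamma$. They are meta-consistent up to closure if and only if $C_r(\Gamma)$ is dense. If $C_r(\Gamma)$ has interior points, so does $\mathcal F^{\downarrow B}$.*

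*Proof.* By (2.1), every $\Omega\in\mathcal F^{\downarrow B}$ restricts to an element of $C_r(\Gamma)$. Conversely, let $\Omega$ be positive definite with restriction in $C_r(\Gamma)$. Then there is a matrix $W$ with $r$ rows such that $\Omega=-W^\top W$ on the edges of $\Gamma$. The matrix

$$K=\begin{pmatrix}\Omega+W^\top W&W^\top\\ W&I\end{pmatrix}$$

lies in $S^+(G_A)$ and has Schur complement $\Omega$. Hence $\mathcal F^{\downarrow B}$ is the preimage of $C_r(\Gamma)$ under restriction. This is a continuous open map of the positive definite cone onto $\mathbb R^\Gamma$, and the claims follow. □

### 3.3. The class ∀∃ℝ

A problem is in ∀∃ℝ if it reduces in polynomial time to deciding sentences $\forall x\,\exists y\,\varphi(x,y)$. Here $x,y$ are real vectors and $\varphi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The class contains $\Pi_2^p$, and hence NP and coNP.

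**Proposition 3.2.** *Both forms of meta-consistency are in ∀∃ℝ.*

*Proof.* A model is described by the zeros of $K$ and the equations $K=LL^\top$, $K\Sigma=I$. Inclusion of marginal families says that for all $(L,K,\Sigma)$ describing the first model there are $(L',K',\Sigma')$ describing the second with $\Sigma_{TT}=\Sigma'_{TT}$. For closures, also quantify universally over $\varepsilon>0$ and require $\|\Sigma_{TT}-\Sigma'_{TT}\|^2<\varepsilon$. The conjunction of the two inclusions has the same form. □

We use the following result of Schaefer and Štefankovič [**13**, Corollary 1.3]. The defining problem of ∀∃ℝ remains complete when all variables range over $[-1,1]$ and $\varphi$ is built by conjunction and disjunction from inequalities $t\le0$. The terms $t$ are formed from the variables, $0$ and $1$ by addition, subtraction and multiplication.

**Lemma 3.1.** *It is ∀∃ℝ-hard to decide sentences*

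$$\forall x\in[0,1]^n\ \ \exists y\in[0,1]^m\ \ \Psi(x,y), \tag{3.1}$$

*where $\Psi$ is a conjunction of equations $u+v=w$ and $uv=w$ among the variables and the constants $0,1$. We may assume that the compact set $X_\Psi$ of those $x$ for which a suitable $y$ exists has interior points.*

*Proof.* Start from a sentence as in [**13**]. Replace $\varphi$ by "$x_0\le0$ or $\varphi$", with a new universal variable $x_0$. This preserves the truth value and provides the interior points.

Writing max and min for the connectives turns the formula into one inequality $t\le0$. Its subterms are bounded by $2^L$, where $L$ is its length. Give each subterm a bounded existential variable. Express $w=\max(u,v)$ by $w=u+s=v+s'$ and $ss'=0$, with bounded $s,s'\ge0$. Treat minima and the final inequality in the same way. After rescaling, we have equations of degree at most two, with integer coefficients, in variables ranging over $[0,1]$.

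Write each equation as an equality of two polynomials with non-negative coefficients. Divide by a power of two so that the coefficients on each side sum to at most one. Both sides can now be computed from the variables, and the number $h$ with $h+h=1$, by polynomially many additions and multiplications with results in $[0,1]$. □

## 4. Two private variables

For $a,b\in\mathbb R^2$ write $[a,b]=\det(a,b)$. Non-zero vectors represent points of the projective line $\mathbb P=\mathbb R\cup\{\infty\}$, with $(t,1)$ representing $t$ and $(1,0)$ representing $\infty$. We first encode (3.1) by equations on $\mathbb P$, and then turn the equations into a pattern.

### 4.1. Cycle equations

**Definition 4.1.** Let $v_1\dots v_{2k}$, with $k\ge2$, be a word whose letters are variables ranging over $\mathbb P$ or the constants $0,1,\infty$. Letters may be repeated, and at least one must be a constant. Its *cycle equation* with parameter $\kappa\ne0$ is

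$$[v_1,v_2][v_3,v_4]\cdots[v_{2k-1},v_{2k}]=\kappa\,[v_3,v_2][v_5,v_4]\cdots[v_1,v_{2k}]. \tag{4.1}$$

A *cycle system* is a finite set of cycle equations, each with a parameter of its own.

The equation does not depend on the representing vectors, and it is preserved when a projective transformation is applied to all its letters. A cyclic shift of the word replaces $\kappa$ by $\kappa^{\pm1}$, so we may assume that $v_1$ is a constant. When displaying equations, we absorb signs into $\kappa$.

Two kinds of word will be used repeatedly. The word $0\,1\,u_1v_1\dots u_rv_r\,1\,0$ gives $\prod_i[u_i,v_i]=0$, because the right side of (4.1) contains $[0,0]$. Whatever the parameter, this says that $u_i=v_i$ for some $i$. By distributivity, we can impose any fixed combination of equalities formed with "and" and "or".

A concatenation of blocks $\infty\,s_i't_i'\,\infty\,s_it_i$ gives, for finite values of the variables,

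$$\prod_i(s_i-t_i)=\kappa\prod_i(s_i'-t_i'). \tag{4.2}$$

To express order, we use the quadratic case of the classical relation between interlacing zeros and real-rooted pencils. Let $S(a,b;c,d)$ consist of two copies of the equation

$$[z,a][z,b][c,d]=\kappa\,[z,c][z,d][a,b],$$

each with a new variable $z$ and its own parameter. This is the equation of the word $z\,a\,b\,z\,c\,d$. In every use, one of $a,b,c,d$ will be a constant.

**Lemma 4.1.** *Let $a\ne b$ and $c\ne d$. If $c$ and $d$ lie in the same open arc of $\mathbb P\setminus\{a,b\}$, then $S(a,b;c,d)$ has no solution with parameters $1$ and $-1$. Otherwise it has a solution for all parameters.*

*Proof.* We may take $a=0$ and $b=\infty$. Put $\alpha=c_1d_2$, $\beta=c_2d_1$ and $\tau=(\alpha+\beta)/(\alpha-\beta)$. The equation asks for a real zero of a binary quadratic form with discriminant

$$(\alpha-\beta)^2(1+2\kappa\tau+\kappa^2).$$

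If $|\tau|\le1$, this is non-negative for all $\kappa$. If $|\tau|>1$, it is negative for one of $\kappa=\pm1$. Finally, $|\tau|>1$ means $\alpha\beta>0$, which says that $c$ and $d$ lie in the same open arc. □

**Proposition 4.1.** *From a sentence (3.1) one can construct in polynomial time a cycle system that is solvable for all parameters if and only if the sentence is true. If $X_\Psi$ has interior points, the system is solvable on a non-empty open set of parameters.*

*Proof.* We build the system in steps. At each step we describe its behaviour for arbitrary parameters and for certain *test* parameters. The test parameters of every $S$ are $1$ and $-1$. Those of disjunctions are irrelevant. Auxiliary variables are new at each use.

*Step 1: a negative point.* Introduce a variable $o$. Require that $(s,t)$ equals $(o,0)$ or $(0,o)$, and add the equation of the word $\infty\,1\,0\,\infty\,s\,t$. This excludes $o=\infty$ and says that $o=\pm\kappa$. Add $S(o,1;0,\infty)$. For arbitrary parameters we can take $o=-|\kappa|$. The test value $\kappa=2$ forces $o=-2$.

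*Step 2: order.* To impose $s\in[0,1]$, use $S(0,1;s,\infty)$ and $S(0,1;s,o)$. To impose $s\le t$ for $s,t\in[0,1]$, use $S(o,t;s,\infty)$. By Lemma 4.1, these systems are solvable for all parameters when the stated condition holds. With test parameters they force the condition; for the first one, note that $s$ differs from at least one of $\infty$ and $o$. We confine all variables of $\Psi$ to $[0,1]$ in this way.

*Step 3: universal variables.* For each $x_i$, require that $(s,t)$ equals $(x_i,0)$ or $(0,x_i)$, and that $s-t=\kappa_i(1-x_i)$. This says exactly that

$$x_i=|\kappa_i|/(1+|\kappa_i|). \tag{4.3}$$

*Step 4: comparison.* Suppose that $a,a',b,c,c',d$ are confined to $[0,1]$, with $a'\le a$ and $c'\le c$. We want to impose

$$(a-a')\,b\ \ge\ (c-c')\,d. \tag{4.4}$$

By Step 2, introduce $a_1,a_2\in[a',a]$ and $c_1,c_2\in[c',c]$. Require that $(s,t,e,s',t')$ equals either $(a_1,a_2,b,c,c')$ or $(c,c',d,c_1,c_2)$. Then add the equation $(s-t)(e-0)=\kappa(s'-t')(d-0)$, which has the form (4.2). The combined effect is

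$$(a_1-a_2)\,b=\kappa\,(c-c')\,d\qquad\text{or}\qquad(c-c')\,d=\kappa\,(c_1-c_2)\,d,$$

with the same $\kappa$ in both alternatives.

If (4.4) holds, the first alternative is solvable when $|\kappa|\le1$ and the second when $|\kappa|\ge1$. Now take the test value $\kappa=1-\varepsilon$, with $0<\varepsilon<1$. The second alternative then forces $(c-c')d=0$. Hence either alternative implies

$$(a-a')\,b\ \ge\ (1-\varepsilon)(c-c')\,d.$$

*Step 5: arithmetic.* Write $uv=w$ as $(u-0)\,v=(w-0)\cdot1$. Write $u+v=w$ as $u\le w$ and $(w-u)\cdot1=(v-0)\cdot1$. Impose each equality by two comparisons.

For arbitrary parameters, the resulting system is solvable whenever the point (4.3) lies in $X_\Psi$. This proves the last assertion, and solvability for all parameters when the sentence is true.

Suppose the sentence is false. As $X_\Psi$ is closed, there is $x\in(0,1)^n$ outside it. By compactness, there is $\varepsilon\in(0,1)$ such that no $y\in[0,1]^m$ satisfies all equations of $\Psi(x,y)$ to within $\varepsilon$. Choose the $\kappa_i$ to give this $x$, and use test values elsewhere. A solution would satisfy every equation of $\Psi$ to within $\varepsilon$, so there is none. □

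### 4.2. From equations to patterns

In rank two we may write entries as brackets: a realization satisfies $[u_i,u_j]=\omega_{ij}$ for each edge from a row $i$ to a column $j$. For $g\in GL_2(\mathbb R)$, applying $g$ to the rows and $g/\det g$ to the columns preserves all entries. We call this a change of coordinates, and we use the same symbol for a vertex and its vector.

We first need a way to keep vectors away from zero. It comes from deleting an edge of the cube, which was shown in [**3**, Example 3.1] to have two typical ranks.

**Definition 4.2.** A *barrier* on a row $i$ and a non-adjacent column $j$ consists of three new rows and three new columns. With $i$ as first row and $j$ as second column, they form a $4\times4$ array. Its edges are the eleven positions holding numbers in

$$\begin{pmatrix}x_1&\mu&1&1\\ 1&x_2&0&1\\ 1&1&x_3&0\\ 1&-1&1&x_4\end{pmatrix}. \tag{4.5}$$

These numbers are its *standard entries*.

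**Lemma 4.2.** *(a) For entries in a dense open subset of $\mathbb R^{11}$, any vectors $u_i,u_j$ with $|[u_i,u_j]|$ sufficiently large extend to a realization of the barrier.*

*(b) For entries near the standard ones, every realization has $|[u_i,u_j]|>1/2$.*

*Proof.* For general entries, write the array in $2\times2$ blocks as $\begin{pmatrix}X&U\\ V&Y\end{pmatrix}$, and put $\Delta=\det X$. When $U$ and $V$ are invertible, the rank is at most two if and only if

$$\Delta\ne0\quad\text{and}\quad\Delta Y=V\operatorname{adj}(X)\,U.$$

The diagonal of $Y$ is free. Its off-diagonal entries give two linear equations in $x_1,x_2,\mu,\Delta$. At the standard entries they yield $x_1=-\Delta+\mu+2$ and $x_2=\Delta-1$.

Hence, on a Zariski open set containing the standard entries, they yield $x_l=\alpha_l\Delta+\beta_l\mu+\gamma_l$ for $l=1,2$. Here the coefficients are regular functions of the entries, with $\alpha_1\alpha_2\ne0$ and $\alpha_1\beta_2\ne\alpha_2\beta_1$.

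The remaining condition $\Delta=\det X$ is a quadratic equation in $\Delta$. Its discriminant is a quadratic polynomial in $\mu$ with leading coefficient $(\alpha_1\beta_2-\alpha_2\beta_1)^2>0$. For large $|\mu|$ there are two distinct real roots, and a non-zero one gives a completion of rank two. Since $SL_2(\mathbb R)$ is transitive on pairs with a given non-zero bracket, the completion can be realized with the prescribed $u_i,u_j$. This proves (a).

At the standard entries the equation is $\Delta^2-(\mu+2)\Delta+2\mu+2=0$, with discriminant $\mu^2-4\mu-4$. This is negative on $[-1/2,1/2]$, and stays so for nearby entries. This proves (b). □

**Example 2.3** (continued). Part (b) shows that $C_2$ is not dense for the cube. The second pattern consists of two barriers on the same pair, so $C_2$ is dense by part (a). This pattern has minimum degree three. It is therefore a counterexample to Conjecture 1.4 of [**3**], which predicts a typical rank of at least three whenever the 3-core is non-empty. □

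Given a cycle system, we now define a pattern $\Gamma$ with the following parts.

1. Two columns $b_1,b_2$, each adjacent to four rows $p_0,p_1,p_\infty,q$.
2. For each letter $v$, variable or constant, a row $m_v$ and a column $m_v'$ adjacent to each other. These are the *masters* of $v$.
3. For each word $v_1\dots v_{2k}$, a cycle $w_1\dots w_{2k}$ in which $w_1=p_{v_1}$ and the other vertices are new. We call $w_i$ a *copy* of $v_i$. The rows $p_0,p_1,p_\infty$ count as copies of the constants.
4. For each copy $w$ of a letter $v$, a new vertex adjacent to $w$ and to the master of $v$ on the same side as $w$. This is a *connector*.
5. For each master or connector $z$, a barrier on $(z,b_1)$ if $z$ is a row, and on $(q,z)$ if $z$ is a column.

Suppose that $\omega\in\mathbb R^\Gamma$ has non-zero entries on the cycles in part 3. For each cycle, divide the product of the entries on $w_1w_2,w_3w_4,\dots$ by the product of the others. This defines a parameter vector $\kappa(\omega)$.

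**Proposition 4.2.** *(a) If the system is solvable with parameters $\kappa(\omega)$, then $\omega$ is in the closure of $C_2(\Gamma)$.*

*(b) If the system is unsolvable for some parameters, then $C_2(\Gamma)$ is not dense.*

*Proof.* (a) We first claim that a solution of (4.1) can be approximated by tuples with the same first point, with cyclically consecutive points distinct, and with parameter tending to $\kappa$. Different occurrences of a letter may be moved independently.

If no bracket vanishes, there is nothing to prove. If all points coincide, take any solution with first point $v_1$ and no vanishing bracket, and contract it towards $v_1$ by projective transformations. Such a solution is found by choosing the first $2k-1$ points distinct and solving for the last.

In the remaining case, the vanishing brackets form disjoint paths in the cycle. In an affine chart we can therefore give them arbitrary small values while fixing $v_1$. Each side of (4.1) contains at least one of them. So they can tend to zero through non-zero values in such a way that the ratio of the two products tends to $\kappa$. This proves the claim.

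We may assume that the entries of $\omega$ off the cycles are generic. Fix $\varepsilon>0$ and a solution of the system. We realize $\omega$ to within $\varepsilon$ in every entry, using a large number $\lambda$.

Take a basis $b_1,b_2$ and solve for the four rows in part 1. After a change of coordinates, $p_0,p_1,p_\infty$ represent $0,1,\infty$. Move $b_1$ and $q$ slightly so that neither represents the value of any letter.

For a letter, let $v$ be a unit vector representing its value, and let $v^\perp$ be the perpendicular unit vector with $[v,v^\perp]=1$. If $\delta\ne0$ is the entry between its masters, put

$$m_v=\lambda v-\frac{\delta}{2\lambda}v^\perp,\qquad m_v'=\lambda v+\frac{\delta}{2\lambda}v^\perp .$$

Then $[m_v,m_v']=\delta$, and both masters make an angle of exact order $\lambda^{-2}$ with $v$.

For each cycle, use the claim to choose the directions of its vertices within $\lambda^{-3}$ of the values of their letters. Starting from $w_1$, choose their signed lengths so that the first $2k-1$ entries are exact. By the claim, the last entry can be made correct to within $\varepsilon$.

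Now consider a connector $h$ between a copy $w$ and a master $m$. By construction, $0<|[w,m]|=O(\|w\|/\lambda)$. The two equations at $h$ have the form $[w,h]=\gamma$ and $[m,h]=\gamma'$, with solution $h=(\gamma m-\gamma'w)/[w,m]$. Let $r\in\{b_1,q\}$ be the other vertex on which the barrier of $h$ is placed. Then

$$[r,h]=\frac{\gamma[r,m]-\gamma'[r,w]}{[w,m]}.$$

Replacing $\gamma'$ by one of $\gamma'\pm\varepsilon$ makes the numerator at least $\varepsilon|[r,w]|$ in absolute value. Since $|[r,w]|/\|w\|$ is bounded away from zero, $|[r,h]|\to\infty$ as $\lambda\to\infty$. The corresponding brackets of the masters also tend to infinity. For large $\lambda$, Lemma 4.2(a) realizes all the barriers.

(b) Let $\kappa$ be a parameter vector, and define $\omega$ as follows.

- In part 1, use the brackets of $b_1=p_\infty=(1,0)$, $b_2=p_0=(0,1)$ and $p_1=q=(1,1)$.
- On the cycles, use non-zero entries with $\kappa(\omega)=\kappa$.
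- On the barriers, use the standard entries.
- On all other edges, use zero.

Suppose that $\omega$ is the limit of a sequence in $C_2(\Gamma)$, and choose realizations. We show that the system is solvable with parameters $\kappa$.

Eventually $b_1,b_2$ are independent, so we may change coordinates to give them the values above. Then $p_0,p_1,p_\infty,q$ converge to their values above. By Lemma 4.2(b), the lengths of masters and connectors are bounded away from zero. Pass to a subsequence along which the directions of all masters, connectors and copies converge, and their lengths converge in $[0,\infty]$. Call a vertex *small* if its length tends to zero, and *large* if its length tends to infinity.

Two adjacent vertices, neither of them small, have the same limiting direction if their entry tends to zero or if one of them is large. It follows that the masters of a letter and all its copies that are not small have one limiting direction. We take this as the value of the letter. The constants receive their correct values.

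Consider a cycle. If it has no small vertex, its equation follows by normalizing the vectors and passing to the limit.

Suppose that $w_i$ is small. The entries on the cycle have non-zero limits, so both neighbours of any small vertex on the cycle are large. Since $w_1$ converges to a non-zero vector, neither $w_1$ nor $w_2$ is small. Move forward from $w_i$ in steps of two to the first vertex $w_j$ that is not small. Then $w_{j-1}$ is large, so $[v_{j-1},v_j]=0$. Moving backward in the same way gives $w_l$ with $[v_l,v_{l+1}]=0$. As $j$ and $l$ have the same parity, these brackets occur on opposite sides of (4.1). Both sides vanish, so the equation holds. □

**Theorem 4.1.** *Deciding whether two Gaussian graphical models are meta-consistent up to closure is ∀∃ℝ-complete. It remains hard when $B\subset A$, $|A\setminus B|=2$, $G_B$ is complete, and $\mathcal F^{\downarrow B}$ has interior points.*

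*Proof.* Apply Propositions 4.1 and 4.2 to a sentence from Lemma 3.1. The pattern is constructed in polynomial time, and $C_2(\Gamma)$ is dense exactly when the sentence is true. In either case its closure has interior points. Being semialgebraic, $C_2(\Gamma)$ then has interior points itself. Propositions 3.1 and 3.2 complete the proof. □

A rank is *typical* for $\Gamma$ if it is the least completion rank on a non-empty open set of real partial matrices. The smallest typical rank is the generic completion rank [**3**]. Our patterns contain a fully specified $2\times2$ submatrix, so their generic completion rank is two. This determines the complexity of the general question in [**3**, Problem 1.3].

**Corollary 4.1.** *It is ∀∃ℝ-complete to decide whether two is the only typical rank of a pattern. It remains hard for patterns of generic completion rank two.*

*Proof.* Two is the only typical rank exactly when $C_2(\Gamma)$ is dense and $\Gamma$ contains a cycle, since $C_1(\Gamma)$ has interior points exactly for forests. Density is expressed by a ∀∃ sentence, and hardness was shown above. □

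## 5. Three private variables

For exact meta-consistency the entries can no longer be perturbed, and every degenerate choice must be realized. A third dimension provides room for this. In this section entries are inner products in $\mathbb R^3$. A change of coordinates applies $g\in GL_3(\mathbb R)$ to the rows and $g^{-\top}$ to the columns. We write $\sim$ for proportionality of non-zero vectors.

### 5.1. Arithmetic

We use the constructions of von Staudt, familiar from Mnëv's universality theorem [**12**]. They are arranged so that they never degenerate, which lets them absorb arbitrary entries.

Let $R(z,y)$ be computed from $0,1,z_1,\dots,z_{2s},y_1,\dots,y_m$ by a straight-line program with the four arithmetic operations. Call $z$ *admissible* if no division by zero occurs for any $y\in[0,1]^m$.

**Lemma 5.1.** *One can construct in polynomial time a pattern $\Gamma_0$, with distinguished rows $E_1,\dots,E_4,Z_1,\dots,Z_s$, having the following properties. Let $z$ be admissible, and give these rows vectors with $E_i\sim e_i$ for $i\le3$, $E_4\sim(1,1,1)$ and $Z_k\sim(z_{2k-1},z_{2k},1)$.*

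*(a) If they extend to a realization of $0\in\mathbb R^{\Gamma_0}$ by non-zero vectors, then $R(z,y)\ge0$ for some $y\in[0,1]^m$.*

*(b) If $R(z,y)>0$ for some $y\in[0,1]^m$, then they extend to a realization of every $\omega\in\mathbb R^{\Gamma_0}$ by non-zero vectors.*

*Proof.* For vertices $p,q$ on the same side, to *form* $p\times q$ is to add a new vertex adjacent to both. If its entries are zero, its vector is non-zero, and $p,q$ are independent, then it is proportional to their cross product.

First form the columns $e_1,e_2,e_3$ from $E_1,E_2,E_3$. For rows $p,q$ we can then form

$$\pi_h(p,q)=q_hp-p_hq=-(p\times q)\times e_h.$$

Write $P(a)=(a,0,1)$ and $Q(a)=(0,a,1)$, so that $P(0)\sim E_3$. From a row $Z\sim(a,b,1)$ we obtain $P(a)\sim\pi_2(Z,E_2)$ and $Q(b)\sim\pi_1(Z,E_1)$. In particular $E_4$ gives $P(1)$ and $Q(1)$. Next form

$$D_+=(1,1,0)\sim\pi_3(E_4,E_3),\qquad D_-=(1,-1,0)\sim\pi_3(P(1),Q(1)).$$

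The arithmetic operations are then given by

$$\begin{aligned}
Q(a)&\sim\pi_1(P(a),D_-),\qquad P(a)\sim\pi_2(Q(a),D_-),\\
(a,b,1)&\sim(P(a)\times E_2)\times(Q(b)\times E_1),\\
P(a\pm b)&\sim\pi_2\big((a,b,1),D_\mp\big),\\
P(ab/d)&\sim\pi_2\big(Q(b),\pi_3(P(a),Q(d))\big)\qquad(d\ne0).
\end{aligned}$$

To create a variable ranging over $[0,1]$, add a row $N$ adjacent to the column $e_3$, so that $N\sim(\cos\theta,\sin\theta,0)$. Form

$$N'=\pi_3\big(\pi_1(\pi_2(N,Q(1)),D_+),P(1)\big)\sim(\sin\theta,-\cos\theta,0),$$

and then

$$(N\times E_3)\times(N'\times P(1))\sim(\cos^2\theta,\ \cos\theta\sin\theta,\ 1).$$

This provides $P(\cos^2\theta)$. All the displayed results are non-zero, so every cross product involved has independent factors.

Create variables $y_0,y_1,\dots,y_m$ in this way, and compute the row $P\big((1-y_0)R(z,y)-y_0\big)$. Join it to the column $e_1$ by one final edge. The entry on this edge is zero exactly when $(1-y_0)R=y_0$. This implies $R\ge0$, which proves (a).

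For (b), take $y_0=R/(1+R)\in(0,1)$. This gives a realization of $0$ by non-zero vectors. Consider the derivative of the entries with respect to the undistinguished vectors. Each new vertex was attached to one or two earlier vertices with independent vectors. Without the final edge, the derivative is therefore block triangular and surjective. Varying the angle of $y_0$ keeps all other entries zero and moves the final entry with non-zero derivative. So the full derivative is surjective.

Given $\omega$, let $k_{ij}\in\{1,2\}$ be the number of undistinguished ends of the edge $ij$. For large $\lambda$, the implicit function theorem gives nearby vectors realizing the entries $\omega_{ij}\lambda^{-k_{ij}}$, with the distinguished rows fixed. Multiplying all undistinguished vectors by $\lambda$ realizes $\omega$. □

**Lemma 5.2.** *From a sentence (3.1) one can construct in polynomial time a straight-line program for a polynomial $g(x,y)$ with the following properties, where maxima are over $y\in[0,1]^m$. If $x\in X_\Psi$, then $\max_yg(x,y)>0$. If the sentence is false, then $\max_yg(x,y)<0$ for some $x\in[0,1]^n$.*

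*Proof.* Let $f$ be the sum of the squared differences between the two sides of the equations in $\Psi$, and put $\eta=\max_x\min_yf$. The sentence is false exactly when $\eta>0$.

The half-line $(-\infty,\eta]$ is defined by a formula with two blocks of quantifiers. By quantifier elimination [**2**, Theorem 14.16], it is also defined by sign conditions on integer polynomials whose coefficients have $2^{L^{O(1)}}$ bits, where $L$ is the length of the sentence. Its endpoint is a root of one of these non-zero polynomials. By Cauchy's bound, $\eta>0$ therefore implies $\eta>2^{-2^{\nu}}$, where $\nu$ is a fixed polynomial in $L$.

Take $g=1-2^{2^{\nu}}f$, computing the constant by repeated squaring. □

### 5.2. Universal variables

Call a $2\times2$ matrix $M$ *proper* if it has no zero row or column. For such a matrix, put

$$\xi(M)=\frac{(M_{11}M_{22})^2}{(M_{11}M_{22})^2+(M_{12}M_{21})^2}\in[0,1].$$

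The denominator is non-zero, and $\xi$ is invariant under rescaling rows and columns. For arbitrary $M$, let $M^+$ be the proper matrix obtained by filling its zero rows and zero columns with ones.

A *guard* on a set of $t\le3$ vertices from one side consists of $t$ new vertices adjacent to all of them. If the guarded vectors are independent, any entries on the guard can be realized. Conversely, entries forming an identity matrix force them to be independent.

For each universal variable $x_k$ we take the following vertices.

1. A four-cycle with rows $p_1,p_2$ and columns $\ell_1,\ell_2$. Its entries form a matrix $M_k$.
2. For each of these four vertices, two new neighbours, called its *readers*. Let $r_j,r_j'$ be the readers of $\ell_j$.
3. For $i=1,2$, a new row $p_i^*$ adjacent to the two readers of $p_i$.

The $6n$ rows $p_i^*,r_j,r_j'$ serve as the rows $Z$ of Lemma 5.1. Using their representatives with third coordinate one, let $M_k^*$ be the matrix with entries $\det(p_i^*,r_j,r_j')$. Attach the pattern $\Gamma_0$ for

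$$R(z,y)=g\big(\xi(M_1^*),\dots,\xi(M_n^*),y\big).$$

Thus $z$ is admissible when all $M_k^*$ are proper.

Finally, place guards on each undistinguished vertex of $\Gamma_0$, on each pair of readers, on each triple from $E_1,\dots,E_4$, and on each triple $\{E_1,E_2,Z\}$. Call the resulting pattern $\Gamma$.

**Proposition 5.1.** *(a) Let $\omega\in\mathbb R^\Gamma$, and put $x_k=\xi(M_k^+)$. If $\max_yg(x,y)>0$, then $\omega\in C_3(\Gamma)$.*

*(b) If $\max_yg(x,y)<0$ for some $x\in[0,1]^n$, then $C_3(\Gamma)\ne\mathbb R^\Gamma$.*

*Proof.* (a) Consider one four-cycle, with matrix $M$. Choose vectors $\hat w$ for its vertices that realize $M^+$; they are non-zero. Put $w=0$ if the row or column of $w$ in $M$ is zero, and $w=\hat w$ otherwise. These vectors realize $M$.

Call $w$ *loose* if the entries joining it to its readers are not both zero. One at a time, replace each loose $w$ that is zero by a non-zero vector orthogonal to its two neighbours on the cycle. This preserves $M$. Then, for each loose $w$, perturb $\hat w$ slightly so that it is not proportional to $w$.

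We now choose the readers of each $w$ to be a basis of $\hat w^\perp$ having the prescribed inner products with $w$. If $w$ is not loose, it is a multiple of $\hat w$, so any basis will do. If $w$ is loose, it defines a non-zero functional on $\hat w^\perp$. Such a functional takes any prescribed non-zero pair of values on a suitable basis.

The two equations joining $p_i^*$ to the readers of $p_i$ have a line of solutions parallel to $\hat p_i$. Choose $p_i^*$ far out on this line. Since $r_j\times r_j'\sim\hat\ell_j$, the matrix $\big(\det(p_i^*,r_j,r_j')\big)$ can be made arbitrarily close to $M^+$, up to rescaling rows and columns.

Do this for every $k$. Choose $E_1,\dots,E_4$ in general position, with no row $Z$ in the span of $E_1,E_2$, and change coordinates so that Lemma 5.1 applies. Then $z$ is admissible, and $R(z,y)>0$ for some $y$ by continuity. Lemma 5.1(b) realizes the entries on $\Gamma_0$. All guarded sets are independent, so the guards can be realized too.

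(b) Put

$$M_k=\begin{pmatrix}\sqrt{x_k}&\sqrt{1-x_k}\\ 1&1\end{pmatrix},$$

which is proper and has $\xi(M_k)=x_k$. Put identity matrices on the guards and zero on all other edges.

Suppose these entries have a realization. The vectors on each four-cycle are non-zero, and the guards give $\ell_j\sim r_j\times r_j'$ and $p_i^*\sim p_i$. The guards also allow a change of coordinates that puts the distinguished rows in the form required by Lemma 5.1. Each $M_k^*$ is then a rescaling of $M_k$. So $z$ is admissible and $R(z,y)=g(x,y)<0$ for all $y\in[0,1]^m$. This contradicts Lemma 5.1(a). □

**Theorem 5.1.** *Deciding whether two Gaussian graphical models are meta-consistent is ∀∃ℝ-complete. It remains hard when $B\subset A$, $|A\setminus B|=3$, $G_B$ is complete, and $\mathcal F^{\downarrow B}$ has interior points.*

*Proof.* Start from a sentence as in Lemma 3.1. By Lemma 5.2 and Proposition 5.1, $C_3(\Gamma)=\mathbb R^\Gamma$ exactly when the sentence is true. Since $X_\Psi$ has interior points, Proposition 5.1(a) shows that $C_3(\Gamma)$ has interior points in either case. Now apply Propositions 3.1 and 3.2. □

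## 6. Graphical combinations

Massa and Lauritzen [**10**] also consider whether a combination is *graphical*, that is, equal to a Gaussian graphical model. Their super Markov combination $\mathcal F\otimes\mathcal G$ consists of the densities $f_{A|T}\,h_T\,g_{B|T}$ with $f\in\mathcal F$, $g\in\mathcal G$ and $h\in\mathcal F\cup\mathcal G$; see [**10**, Proposition 4.14].

**Corollary 6.1.** *Suppose that $B\subset A$. For $|A\setminus B|=3$, it is ∀∃ℝ-hard to decide whether $\mathcal F^{\downarrow B}$ is graphical, and ∀∃ℝ-hard to decide whether $\mathcal F\otimes\mathcal G$ is graphical. For $|A\setminus B|=2$, the same holds for the closures of these families.*

*Proof.* Take $\mathcal F$ from the proof of Theorem 5.1 or Theorem 4.1. The only graphical model with interior points is that of the complete graph. This proves the claims about $\mathcal F^{\downarrow B}$.

Now let $G_B$ have no edges, so that $\mathcal G\subseteq\mathcal F^{\downarrow B}$. The conditional distributions of the private variables in $\mathcal F$ are unrestricted, because $K_{HH}$ and $K_{HB}$ can be chosen freely by taking $K_{BB}$ diagonal and large. Hence $\mathcal F\otimes\mathcal G$ consists of all centred non-singular Gaussian distributions whose $B$-marginal lies in $\mathcal F^{\downarrow B}$. It has interior points. It is the whole cone, or dense in it, exactly when $\mathcal F^{\downarrow B}$ is. □

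## 7. Conclusion

With at most one private variable in each study, the compatibility of two Gaussian graphical models can be read from the graphs. Two private variables make the question up to closure as hard as any universal-existential statement about the reals, and three do the same for the exact question.

In these cases, unless the polynomial hierarchy collapses, neither compatibility nor incompatibility has short certificates that can be checked in polynomial time. Under that assumption there is no characterization by polynomially many efficiently checkable moves between graphs, and none by efficiently checkable obstructions of polynomial size. Even deciding whether a marginal family without equality constraints obeys any inequality constraint is ∀∃ℝ-hard.

We have not determined the complexity of exact meta-consistency with two private variables. The graphs in our reductions also have many edges, and the problem may be easier for sparse classes of graphs.

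## References

[1] C. Améndola, P. Dettling, M. Drton, F. Onori, and J. Wu, *Structure learning for cyclic linear causal models*, Uncertainty in Artificial Intelligence, 2020; arXiv:2006.05978.

[2] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in real algebraic geometry*, second ed., Springer, Berlin, 2006.

[3] D. I. Bernstein, G. Blekherman, and R. Sinn, *Typical and generic ranks in matrix completion*, Linear Algebra and its Applications **585** (2020), 71–104. Numbering follows arXiv:1802.09513.

[4] P. Bürgisser and F. Cucker, *Exotic quantifiers, complexity classes, and complete problems*, Foundations of Computational Mathematics **9** (2009), 135–170.

[5] V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, *Latent variable graphical model selection via convex optimization*, Annals of Statistics **40** (2012), 1935–1967.

[6] A. P. Dawid and S. L. Lauritzen, *Hyper Markov laws in the statistical analysis of decomposable graphical models*, Annals of Statistics **21** (1993), 1272–1317.

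[7] M. G. Dobbins, L. Kleist, T. Miltzow, and P. Rzążewski, *Completeness for the complexity class ∀∃ℝ and area-universality*, Discrete & Computational Geometry **70** (2023), 154–188.

[8] M. Frydenberg, *Marginalization and collapsibility in graphical interaction models*, Annals of Statistics **18** (1990), 790–805.

[9] O. Marigliano and E. Riccomagno, *Markov combinations of discrete statistical models*, arXiv:2509.18983, 2025.

[10] M. S. Massa and S. L. Lauritzen, *Combining statistical models*, Contemporary Mathematics **516** (2010), 239–259.

[11] M. S. Massa and E. Riccomagno, *Algebraic representations of Gaussian Markov combinations*, Bernoulli **23** (2017), 626–644.

[12] N. E. Mnëv, *The universality theorems on the classification problem of configuration varieties and convex polytopes varieties*, Lecture Notes in Mathematics **1346**, Springer, 1988, pp. 527–543.

[13] M. Schaefer and D. Štefankovič, *Beyond the existential theory of the reals*, Theory of Computing Systems **68** (2024), 195–226. Numbering follows arXiv:2210.00571.

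[14] Y. Shitov, *How hard is the tensor rank?*, arXiv:1611.01559, 2016.

[15] E. Stanghellini, *Identification of a single-factor model using graphical Gaussian rules*, Biometrika **84** (1997), 241–244.

[16] T. van Ommen, *Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams*, Uncertainty in Artificial Intelligence, 2024; arXiv:2406.09049.

[17] L. Tunçel, S. A. Vavasis, and J. Xu, *Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices*, arXiv:2209.05678, 2022.
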